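\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}

\begin{document}

\title{A Short Proof of Subquadratic Time Approximation\\ for Individually Fair k-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the individually fair $k$-center problem, each of $n$ points in a metric space must be served from within a radius determined by its $\lceil n/k\rceil$ closest points, and the largest service distance is to be minimized. Ebbens, Funk, H\"ockendorff, Sohler and Weil showed that in $O(nk\log(n/\delta)+k^2/\varepsilon)$ time one can find, with probability at least $1-\delta$, centers that meet the radii up to a factor $10$ and the optimal cost up to a factor $2+\varepsilon$. We prove this theorem with a simpler algorithm, whose analysis consists of one pigeonhole argument and one union bound. The same proof lowers the two factors to $6$ and $2$ and the running time to $O(nk\log(n/\delta))$.

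\section{INTRODUCTION}

A clustering of small cost can still serve some points badly, because a distance that is acceptable in a sparse region may be far too large in a dense one. Jung et al.\ \cite{jung} therefore proposed to give each point its own yardstick, the radius of the smallest ball around it that holds a $1/k$ fraction of the data. The $\alpha$-fair $k$-center problem asks for the cheapest set of $k$ centers that serves every point within $\alpha$ times this fair radius.

The main theorem of Ebbens et al.\ \cite{ebbens} is a constant bicriteria approximation for this problem in subquadratic time when $k$ is small compared to $n$. Most of their proof is spent on two things that their greedy routine needs as input: the optimal cost and the fair radii.

We show that little work is needed for either. The optimal cost does not have to be known if the greedy routine attends to fairness first and to cost afterwards. The fair radii can be computed exactly on a random sample and carried over to all other points by the triangle inequality.

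\section{OUR CONTRIBUTIONS}

In a $(\beta,\gamma)$-approximation, $\beta$ is the factor lost in fairness and $\gamma$ the factor lost in cost. We first analyze a greedy algorithm that takes no cost parameter. Given the exact radii, it recovers the deterministic result \cite[Theorem~8]{ebbens}, whose running time is $O(n^2+kn\log n)$.

\begin{result}[Informal version of Theorem~\ref{thm:exact}]
A $(2,2)$-approximation for $\alpha$-fair $k$-center can be found deterministically in $O(n^2)$ time.
\end{result}

Next we estimate all fair radii by a single formula. The corresponding factor in \cite[Lemma~11]{ebbens} is $5$.

\begin{result}[Informal version of Lemma~\ref{lem:radii}]
In $O(nk\log(n/\delta))$ time one can find upper bounds on the fair radii that, with probability at least $1-\delta$, are all accurate up to a factor $3$.
\end{result}

Running the greedy algorithm once on these estimates gives the main theorem.

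\begin{result}[Informal version of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, a $(6,2)$-approximation for $\alpha$-fair $k$-center can be found in $O(nk\log(n/\delta))$ time.
\end{result}

For all values of the parameters, this implies the guarantee of \cite[Theorem~13]{ebbens}, a $(10,2+\varepsilon)$-approximation in $O(nk\log(n/\delta)+k^2/\varepsilon)$ time. The following parts of the earlier proof are no longer needed:
\begin{itemize}
\item the list of $O(k^2/\varepsilon)$ candidate costs \cite[Lemma~9]{ebbens} and the binary search over it;
\item the two Chernoff bounds that place a sampled distance between $r_{3k}$ and $r_k$ \cite[Lemma~10]{ebbens};
\item the packing of at most $3k$ disjoint balls that turns those distances into estimates, together with its failure case \cite[Lemma~11]{ebbens};
\item the perturbation to distinct distances, and the separate algorithm for large $k$ or small $\varepsilon$.
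\end{itemize}
The only outside result that our proofs use is linear time selection.

\section{RELATED WORK}

The greedy rule that opens a center at an unserved point of smallest radius goes back to Plesn\'ik \cite{plesnik}. It appears in work on spanners and embeddings \cite{chan,charikar}, and Jung et al.\ \cite{jung} applied it to individual fairness. The rule that opens a center at a farthest point is Gonzalez's $2$-approximation for unconstrained $k$-center \cite{gonzalez}. For $\alpha$-fair $k$-center with $\alpha\ge1$, Mahabadi and Vakilian \cite{mahabadi} obtained fairness factor $7$ with cost factor $O(\log n)$. Vakilian and Yal\c{c}\i ner \cite{vakilian} lowered these to $3$ and $3+\varepsilon$, and Ebbens et al.\ \cite{ebbens} to $2$ and $2$.

The closest precursor of our greedy algorithm is the initialization of the local search in \cite{mahabadi}, which applies the two rules in the same order, with threshold $6\alpha$ and exact radii. The proof of \cite[Theorem~3.1]{mahabadi} also uses the pigeonhole principle on $k+1$ points, in order to show that this starting solution has $k$-median cost $O(n)$ times the optimum. Our observation is that with the threshold $2\alpha$ of \cite{vakilian,ebbens}, this initialization is already a $(2,2)$-approximation for $k$-center, and that it tolerates overestimated radii.

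The radius estimates have precursors as well. Das Sarma et al.\ \cite[Lemma~4.2]{dassarma} use the standard fact that a small random sample meets the fair ball of every point. Har-Peled and Kumar \cite[Lemma~3.1]{harpeled} approximate the distance to the $m$-th nearest neighbor within a factor $5$ by minimizing ``distance to the center plus radius'' over the balls of a quorum clustering. Ebbens et al.\ \cite{ebbens} also use sums of this form, for centers found by their packing procedure. We take the minimum directly over the sample.

\section{PRELIMINARIES}

We work in the setting of \cite{ebbens}. The input consists of a metric space $(P,d)$ with $n\ge2$ points, an integer $1\le k\le n$ and a real number $\alpha>0$. Evaluating a distance and drawing a uniformly random point each take constant time. For $C\subseteq P$ let $d(p,C):=\min_{c\in C}d(p,c)$, where $d(p,\emptyset):=\infty$, and let $\cost(P,C):=\max_{p\in P}d(p,C)$. Balls are closed: $B(p,\rho):=\{q\in P\mid d(p,q)\le\rho\}$.

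\begin{definition}[fair radius]
For $p\in P$, let $r_k(p)$ be the least $\rho\ge0$ with $|B(p,\rho)|\ge n/k$.
\end{definition}

Thus $r_k(p)$ is the $\lceil n/k\rceil$-th smallest of the $n$ numbers $d(p,q)$, $q\in P$. An element of any given rank among $n$ numbers can be found deterministically in $O(n)$ time \cite{blum}, so computing one fair radius takes $O(n)$ time.

\begin{definition}[$\alpha$-fair $k$-center]
A set $C\subseteq P$ is \emph{feasible} if $|C|\le k$ and $d(p,C)\le\alpha r_k(p)$ for all $p\in P$. If a feasible set exists, we call the instance feasible and write $\Delta^*$ for the least cost of such a set.
\end{definition}

Since additional centers increase no distance, requiring $|C|=k$ would give the same value $\Delta^*$.

\begin{definition}[$(\beta,\gamma)$-approximation]
A set $C\subseteq P$ of $k$ points is a \emph{$(\beta,\gamma)$-approximation} if $d(p,C)\le\beta\alpha r_k(p)$ for all $p\in P$ and $\cost(P,C)\le\gamma\Delta^*$.
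\end{definition}

Fairness comes first here, as it does in the abstract of \cite{ebbens} and in the proof of their Theorem~13, which establishes fairness factor $10$ and cost factor $2+\varepsilon$. (Their Definition~5 lists the two factors in the opposite order.)

\section{$(2,2)$-APPROXIMATION ALGORITHM}

Algorithm~\ref{alg:greedy} receives upper bounds $r$ on the fair radii and opens one center per round. As long as some points $p$ are farther than $2\alpha r(p)$ from all centers, it takes one of them with the smallest value $r(p)$. Once there are none, it takes a farthest point.

\IncMargin{1.5em}
\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{FairGreedy\label{alg:greedy}}
\KwIn{$k$, $\alpha$ and a function $r:P\to\RR_{\ge0}$}
\KwOut{A set of $k$ centers}
$C:=\emptyset$\;
\For{$i:=1$ \KwTo $k$}{
  $U_i:=\{p\in P\mid d(p,C)>2\alpha r(p)\}$\;
  \eIf{$U_i\ne\emptyset$}{
    choose $c_i\in U_i$ minimizing $r(c_i)$\;
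  }{
    choose $c_i\in P$ maximizing $d(c_i,C)$\;
  }
  $C:=C\cup\{c_i\}$\;
}
\Return $C$\;
\end{algorithm}
\DecMargin{1.5em}

\begin{lemma}\label{lem:greedy}
FairGreedy$(k,\alpha,r)$ returns a set $C$ of $k$ points in $O(nk)$ time. If the instance is feasible and $r(p)\ge r_k(p)$ for all $p\in P$, then
\[
d(p,C)\le2\alpha r(p)\ \text{ for all } p\in P
\qquad\text{and}\qquad
\cost(P,C)\le2\Delta^*.
\]
\end{lemma}

\begin{proof}
While $C\ne P$, both rules choose a point at positive distance from $C$, so the output has $k$ points. If the values $d(p,C)$ are stored and updated after each new center, a round takes $O(n)$ time.

For the analysis, let the loop run for one more round, which defines $U_{k+1}$ and $c_{k+1}$. Write $C_j:=\{c_1,\dots,c_{j-1}\}$ for the set of centers at the start of round $j\le k+1$. The output contains every $C_j$, so it suffices to prove both bounds for one of these sets. As the sets $C_j$ grow, we have $U_1\supseteq\dots\supseteq U_{k+1}$.

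Let $C^*$ be a feasible set of cost $\Delta^*$. Since $|C^*|\le k$, there are indices $i<j\le k+1$ such that $c_i$ and $c_j$ have a common nearest point in $C^*$. Therefore
\begin{equation}\label{eq:pair}
d(c_j,C_j)\le d(c_i,c_j)\le d(c_i,C^*)+d(c_j,C^*).
\end{equation}
Suppose that $U_j\ne\emptyset$. Then $c_j\in U_j\subseteq U_i$, and so $r(c_i)\le r(c_j)$ by the choice of $c_i$. Because $C^*$ is feasible and $r_k\le r$, inequality \eqref{eq:pair} gives
\[
d(c_j,C_j)\le\alpha r(c_i)+\alpha r(c_j)\le2\alpha r(c_j),
\]
contradicting $c_j\in U_j$. Hence $U_j=\emptyset$, which is the first bound for $C_j$. It also means that $c_j$ was chosen as a farthest point, so \eqref{eq:pair} gives $\cost(P,C_j)=d(c_j,C_j)\le2\Delta^*$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every feasible instance of $\alpha$-fair $k$-center, a $(2,2)$-approximation can be computed deterministically in $O(n^2)$ time.
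\end{theorem}

\begin{proof}
Compute the $n$ fair radii in $O(n)$ time each and apply Lemma~\ref{lem:greedy} with $r=r_k$.
\end{proof}

Feasibility need not be known in advance. If $r\ge r_k$ and the output leaves some point with $d(p,C)>2\alpha r(p)$, then Lemma~\ref{lem:greedy} shows that the instance is infeasible, and this can be reported.

\section{FAST $(6,2)$-APPROXIMATION}

Apart from computing the radii, the algorithm of Theorem~\ref{thm:exact} takes $O(nk)$ time. It remains to find good upper bounds on the radii quickly.

\subsection{APPROXIMATING FAIR RADII}

Every point whose fair radius is known gives an upper bound on the fair radius of every other point. Algorithm~\ref{alg:radii} takes the best such bound over a random sample.

\IncMargin{1.5em}
\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{SampledRadii\label{alg:radii}}
\KwIn{$k$ and $\delta\in(0,1)$}
\KwOut{A function $\tilde r:P\to\RR_{\ge0}$}
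Let $S$ consist of $s:=\lceil k\ln(n/\delta)\rceil$ independent uniform draws from $P$\;
Compute $r_k(q)$ for every $q\in S$\;
Compute $\tilde r(p):=\min_{q\in S}\bigl(d(p,q)+r_k(q)\bigr)$ for every $p\in P$\;
\Return $\tilde r$\;
\end{algorithm}
\DecMargin{1.5em}

\begin{lemma}\label{lem:radii}
SampledRadii$(k,\delta)$ takes $O(nk\log(n/\delta))$ time, and its output always satisfies $\tilde r(p)\ge r_k(p)$ for all $p\in P$. With probability at least $1-\delta$, it also satisfies $\tilde r(p)\le3r_k(p)$ for all $p\in P$.
\end{lemma}

\begin{proof}
Lines 2 and 3 take $O(n)$ time per sampled point, which gives the running time.

For all $p,q\in P$, the ball $B(p,d(p,q)+r_k(q))$ contains $B(q,r_k(q))$ and hence at least $n/k$ points. This gives the familiar inequality
\begin{equation}\label{eq:lipschitz}
r_k(p)\le d(p,q)+r_k(q),
\end{equation}
and minimizing over $q\in S$ shows that $r_k(p)\le\tilde r(p)$.

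Each draw lands in $B(p,r_k(p))$ with probability at least $1/k$, so $S$ misses this ball with probability at most $(1-1/k)^s\le e^{-s/k}\le\delta/n$. By a union bound, with probability at least $1-\delta$ every $p\in P$ has a point $q\in S$ with $d(p,q)\le r_k(p)$. For this $q$, inequality \eqref{eq:lipschitz} with $p$ and $q$ exchanged yields
\[
\tilde r(p)\le d(p,q)+r_k(q)\le2d(p,q)+r_k(p)\le3r_k(p).\qedhere
\]
\end{proof}

\subsection{SUBQUADRATIC TIME APPROXIMATION ALGORITHM}

The complete algorithm computes $\tilde r:=\text{SampledRadii}(k,\delta)$ and returns $C:=\text{FairGreedy}(k,\alpha,\tilde r)$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\delta\in(0,1)$. This algorithm runs in $O(nk\log(n/\delta))$ time in the worst case. On every feasible instance of $\alpha$-fair $k$-center, its output is a $(6,2)$-approximation with probability at least $1-\delta$. In particular, for every $\varepsilon>0$ it finds with this probability a $(10,2+\varepsilon)$-approximation within $O(nk\log(n/\delta)+k^2/\varepsilon)$ time.
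\end{theorem}

\begin{proof}
The two calls take $O(nk\log(n/\delta))$ and $O(nk)$ time. By Lemma~\ref{lem:radii} we always have $\tilde r\ge r_k$, so Lemma~\ref{lem:greedy} gives $|C|=k$, $\cost(P,C)\le2\Delta^*$ and $d(p,C)\le2\alpha\tilde r(p)$ for all $p\in P$. With probability at least $1-\delta$ we also have $\tilde r\le3r_k$, and then $d(p,C)\le6\alpha r_k(p)$ for all $p\in P$.
\end{proof}

\end{document}
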